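# On Failure Sets and the Guaranteed Radius of Robust Global Error Bounds with Convex Uncertain Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study robust global error bounds for $p$ convex piecewise linear inequalities in $n$ variables. Each inequality has its own positive uncertainty level and a compact convex uncertain set with the origin in its interior. The *failure set* consists of the level vectors at which the robust system is strictly feasible but has no global error bound. For $p\ge2$ and $n\ge p+1$, the failure sets are, up to homeomorphism, exactly the $G_\delta$ subsets of $\mathbb R^{p-1}$. All of these occur for smooth symmetric uncertain sets arbitrarily close to the Euclidean ball, and the condition on $n$ is sharp. We then consider the *guaranteed radius*, the largest $r$ such that an error bound holds whenever all levels are below $r$. For polytopes it equals the usual radius. For convex sets, we prove that it is a Borel function of the uncertain sets, for all nominal data, if and only if $p=1$ or $n\le2$. In every other case, no Borel bounds determine it within a factor independent of the nominal data.

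**Keywords:** uncertain inequality systems; error bound; convex uncertain set; coanalytic set

## 1. Introduction

Let $g_j:\mathbb R^n\to\mathbb R$, $j\in J:=\{1,\dots,p\}$, be convex piecewise linear functions, and let $(\bar a_j,\bar b_j)\in\mathbb R^{n+1}$. Let $Z_j\subset\mathbb R^{n+1}$ be compact convex sets with $0\in\operatorname{int}Z_j$. For a vector $\alpha\in\mathbb R^p_{++}$ of positive levels, consider the robust system

$$(\mathrm{SR}_\alpha)\qquad g_j(x)+a_j^\top x-b_j\le0,\quad\forall (a_j,b_j)\in(\bar a_j,\bar b_j)+\alpha_jZ_j,\ j\in J.$$

Write $f_\alpha(x)$ for the largest left-hand side and $S_\alpha$ for the solution set. The system has a global error bound if, for some finite $\tau\ge 0$,

$$d(x,S_\alpha)\le\tau[f_\alpha(x)]_+\quad\text{for all }x\in\mathbb R^n.$$

We denote the least such constant by $\tau(\alpha)$. We put $\tau(\alpha)=+\infty$ if there is none, in particular if $S_\alpha=\emptyset$.

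Hoffman [1] proved that every consistent finite linear system has a global error bound. A strictly feasible convex system has one if its solution set is bounded [2], or if its recession system is strictly feasible [3]. For sublinear functions, the best constant is determined by the end set of the subdifferential [4–6].

Chuong and Jeyakumar [7] introduced the radius of robust global error bound and computed it for interval uncertainty. Chuong [8] expressed it through a Minkowski function when all constraints share one polytope and one level. Tan, Guo and Sun [9] gave each constraint its own polytope and its own level, and stated two-sided estimates in terms of Minkowski functions. They asked whether such results can be obtained for general compact convex sets. Existence conditions for robust error bounds with fixed uncertain sets appear in [10,11]. To our knowledge, the set of level vectors at which the bound fails has not been described.

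The radius $\rho$ of [9] is the supremum of $\min_j\alpha_j$ over the levels that have an error bound. For polytopes it also gives a guarantee, since an error bound holds whenever all levels are below $\rho$. For convex sets, $\rho$ is still the radius of robust feasibility, but the guarantee holds only up to a possibly smaller number $\rho_*$. We determine how far the polytope theory can be extended in two respects.

First, failure is confined to a $G_\delta$ subset of a Lipschitz hypersurface (Theorem 1). For $p\ge2$ and $n\ge p+1$, one fixed nominal system realizes every $G_\delta$ subset of the positive part of the unit sphere in this way (Theorem 2). For $n\le p$, not even an isolated failure is possible.

Second, $\rho_*$ lies between two elementary bounds. For $n\ge3$ and $p\ge2$, we construct a compact family of smooth uncertain sets on which these bounds are constant and have an arbitrarily large ratio. On this family $\rho_*$ always equals one of the two bounds, but no Borel function tells which (Theorem 3). Expressions of the kind used in [8,9] are Borel, so they can neither give $\rho_*$ nor estimate it within a universal factor. The restrictions on $n$ and $p$ are sharp (Theorem 4).

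Section 2 collects the definitions and elementary facts. Section 3 contains the main results, and Section 4 concludes the paper.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $e_j$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector. The support function of a set $A$ is $\sigma_A$, and $\pi(a,b):=a$. Let $\mathcal K$ be the space of compact convex subsets of $\mathbb R^{n+1}$ with the origin in their interior. With the Hausdorff topology, it is a Polish space.

For a compact convex set $A\ni0$, the Minkowski function $\phi_A(w):=\inf\{t>0:w\in tA\}$ is finite and sublinear on $\operatorname{cone}A$. Put

$$h(A):=\sup\{\phi_A(w):w\in\mathbb B\cap\operatorname{cone}A\}.$$

For $0<c<\infty$,

$$h(A)\le c\iff\mathbb B\cap\operatorname{cl}\operatorname{cone}A\subseteq cA\iff a/\|a\|\in cA\ \text{ for all }a\in A\setminus\{0\}.\tag{1}$$

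The last condition passes to Hausdorff limits, so $h$ is lower semicontinuous. Clearly $h(A)<\infty$ if $0\in\operatorname{int}A$. If $X$ is nonempty, compact and convex with $0\notin X$, then

$$h(\operatorname{conv}(\{0\}\cup X))\le 1/d(0,X).\tag{2}$$

The following lemma is a strictly feasible version of the end-set criterion for sublinear functions [4–6]. We use it only as a tool.

**Lemma 1.** *Let $V\subset\mathbb R^{n+1}$ be nonempty, compact and convex. Put $f(x):=\max_{(a,b)\in V}(a^\top x-b)$ and $A:=\operatorname{conv}(\{0\}\cup\pi V)$. Suppose that $0<m\le b-a^\top x_0\le M$ for all $(a,b)\in V$. Then the least global error bound constant $\tau$ of $f$ satisfies*

$$h(A)\le\tau\le(M/m)\,h(A).$$

**Proof.** Translate so that $x_0=0$, and let $S:=\{f\le0\}$. Then $[f]_+\le\sigma_A$ everywhere, and $\sigma_A\le M$ on $S$.

Suppose that $\tau<\infty$. For $x\in\mathbb R^n$ and $t>0$, the projection $x_t$ of $x$ onto $t^{-1}S$ satisfies $\|x-x_t\|\le\tau\sigma_A(x)$ and $\sigma_A(x_t)\le M/t$. Letting $t\to\infty$ gives

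$$d(x,\{\sigma_A\le0\})\le\tau\sigma_A(x).$$

The left-hand side is the support function of $\mathbb B\cap\operatorname{cl}\operatorname{cone}A$. Hence $h(A)\le\tau$.

Now suppose that $h(A)<\infty$. Let $\bar x$ be the projection of a point $x\notin S$ onto $S$, and put $w:=(x-\bar x)/\|x-\bar x\|$. By strict feasibility, the normal cone of $S$ at $\bar x$ is $\mathbb R_+\partial f(\bar x)$ [12, Corollary 23.7.1]. Thus $w=\lambda a$ with $\lambda>0$, $(a,b)\in V$ and $a^\top\bar x=b$. By (1),

$$\lambda m\le\lambda b=w^\top\bar x\le h(A)\sigma_A(\bar x)\le h(A)M.$$

Since $d(x,S)=\lambda(a^\top x-b)\le\lambda f(x)$, the upper bound follows. □

Write $g_j(x)=\max_k(c_j^{k\top}x-d_j^k)$, and define

$$P_j:=\operatorname{conv}_k\{(c_j^k+\bar a_j,d_j^k+\bar b_j)\},\quad V(\alpha):=\operatorname{conv}\bigcup_{j\in J}(P_j+\alpha_jZ_j),\quad A(\alpha):=\operatorname{conv}(\{0\}\cup\pi V(\alpha)).$$

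The sets $V(\alpha)$ and $A(\alpha)$ increase with $\alpha$, and $f_\alpha(x)=\sigma_{V(\alpha)}(x,-1)$. We call $\alpha$ *strictly feasible* if $f_\alpha$ takes a negative value.

**Definition 1.** *The failure set, the radius and the guaranteed radius are, respectively,*

$$E:=\{\alpha\in\mathbb R^p_{++}:\alpha\text{ is strictly feasible and }\tau(\alpha)=\infty\},$$

$$\rho:=\sup\{\min_j\alpha_j:\tau(\alpha)<\infty\},\qquad\rho_*:=\inf\{\max_j\alpha_j:\tau(\alpha)=\infty\}.$$

*Here and below, $\sup\emptyset:=0$ and $\inf\emptyset:=+\infty$.*

**Remark 1.** The number $\rho$ is the radius of [9] with zero offsets. The number $\rho_*$ follows the convention of radius theorems in variational analysis [13], which measure the smallest perturbation that destroys a property. For polytopes, Hoffman's theorem gives $E=\emptyset$, and then $\rho_*=\rho$ by Proposition 1.

We also need the level at which the recession system ceases to be strictly feasible:

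$$\kappa:=\sup\{r>0:0\notin\pi V(r\mathbf 1)\}.$$

For fixed nominal data, all these objects are functions of $\mathbf Z=(Z_1,\dots,Z_p)\in\mathcal K^p$. Parts (ii) and (iii) of the next proposition also follow readily from the sufficient conditions in [2,3].

**Proposition 1.**

(i) *The set $\{(\mathbf Z,\alpha):\alpha\in E(\mathbf Z)\}$ is $G_\delta$ in $\mathcal K^p\times\mathbb R^p_{++}$.*

(ii) *If $\alpha\in E$, then $0\in\operatorname{bd}\pi V(\alpha)$. No point of $E$ exceeds another in every coordinate.*

(iii) *The radius $\rho$ equals $\sup\{r>0:S_{r\mathbf 1}\ne\emptyset\}$ and is lower semicontinuous in $\mathbf Z$. Moreover,*

$$\rho_*=\min\Big\{\rho,\ \inf_{\alpha\in E}\|\alpha\|_\infty\Big\},\qquad\min\{\kappa,\rho\}\le\rho_*\le\rho.\tag{3}$$

**Proof.** By Lemma 1, a strictly feasible $\alpha$ lies in $E$ exactly when $h(A(\alpha))=\infty$. Strict feasibility is an open condition on $(\mathbf Z,\alpha)$, and $A(\alpha)$ depends continuously on $(\mathbf Z,\alpha)$. Lower semicontinuity of $h$ now gives (i).

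The first assertion of (ii) follows from (2) and the sentence preceding it. If $\alpha'_j>\alpha_j$ for all $j$, then $\pi V(\alpha)\subset\operatorname{int}\pi V(\alpha')$. This gives the second assertion.

Let $\rho_F$ be the supremum in (iii). Since $\sigma_{Z_j}(x,-1)>0$, every $\alpha\in(0,\rho_F)^p$ is strictly feasible, and

$$\rho_F=\Big[\sup_x\min_j\frac{\bar b_j-\bar a_j^\top x-g_j(x)}{\sigma_{Z_j}(x,-1)}\Big]_+$$

is lower semicontinuous in $\mathbf Z$. An error bound implies feasibility, so $\rho\le\rho_F$. By (ii), at most one point $r\mathbf 1$ lies in $E$, so $\rho=\rho_F$. The equality in (3) follows because $S_{r\mathbf 1}=\emptyset$ for $r>\rho_F$. Finally, (ii) gives $\|\alpha\|_\infty\ge\kappa$ for $\alpha\in E$. □

We use one classical theorem of descriptive set theory. A *tree* is a set of finite sequences of positive integers that is closed under initial segments. Trees form a compact metrizable space $\mathrm{Tr}$ in the product topology. The set $\mathrm{WF}$ of trees with no infinite branch is complete coanalytic, and in particular not Borel [14, Theorem 27.1]. Consequently, a coanalytic set is complete coanalytic if $\mathrm{WF}$ is its preimage under a continuous map. The prototype of such results in analysis is Mazurkiewicz's theorem on everywhere differentiable functions; see [14, Section 33].

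## 3. Characterizations of Failure Sets and of the Guaranteed Radius

We begin with restrictions that every failure set obeys.

**Theorem 1.** *For any nominal data and any $\mathbf Z\in\mathcal K^p$, the following hold.*

(i) *$E$ is a Lipschitz graph over a $G_\delta$ subset of $\mathbf 1^\perp\cong\mathbb R^{p-1}$.*

(ii) *For every $\alpha\in E$, there is a set $J_0\subseteq J$ with $1\le|J_0|\le n-1$ such that*

$$\{\alpha'\in\mathbb R^p_{++}:\alpha'\le\alpha,\ \alpha'_j=\alpha_j\text{ for all }j\in J_0\}\subseteq E.\tag{4}$$

*In particular, $E$ has no isolated point if $n\le p$.*

**Proof.** (i) For $\alpha,\alpha'\in E$, write $\alpha-\alpha'=w+t\mathbf 1$ with $w\perp\mathbf 1$. Proposition 1(ii) gives $|t|\le\|w\|_\infty$. Thus the orthogonal projection onto $\mathbf 1^\perp$ is bi-Lipschitz on $E$. A subset of a Polish space is $G_\delta$ exactly when it is completely metrizable [14, Theorem 3.11]. By Proposition 1(i), the image of $E$ is therefore $G_\delta$.

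(ii) Put $A:=A(\alpha)$, $A_j:=\pi(P_j+\alpha_jZ_j)$ and $C:=\operatorname{cone}A$. Let $L:=C\cap(-C)$, and let $Q$ be the orthogonal projection onto $L^\perp$. The convex set $A\cap L$ is absorbing in the subspace $L$, so $\phi_A\le c\|\cdot\|$ on $L$ for some $c$.

We first show that $h(QA)=\infty$. Suppose that $h(QA)<t<\infty$, and let $w\in\mathbb B\cap C$. Then $Qw=tQa$ for some $a\in A$. Hence $w-ta\in L$, and

$$\phi_A(w)\le t+c\Big(1+t\max_{a'\in A}\|a'\|\Big).$$

This contradicts $h(A)=\infty$. Since $h$ is finite on segments, it also follows that $\dim L\le n-2$.

We have $QC\subseteq C+L=C$, so $QC\cap(-QC)\subseteq L\cap L^\perp=\{0\}$. Therefore $0$ is an extreme point of $QA$. The other extreme points must accumulate at $0$. Otherwise, the convex hull $X$ of their closure would be compact and would miss $0$. Since $QA=\operatorname{conv}(\{0\}\cup X)$, this would give $h(QA)<\infty$ by (2).

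Every nonzero extreme point of $QA$ belongs to some $QA_j$. Passing to a subsequence, we obtain an index $j_0$ and points $a_k\to a$ in $A_{j_0}$ such that each $Qa_k$ is a nonzero extreme point of $QA$, while $Qa=0$.

Since $-a\in L\subseteq C$, we can write $-a=\sum_i\lambda_iw_i$ with $\lambda_i>0$ and $w_i\in\bigcup_jA_j$, where the sum may be empty. Each $w_i$ lies in $L$, because

$$-\lambda_iw_i=a+\sum_{i'\ne i}\lambda_{i'}w_{i'}\in C.$$

By Carathéodory's theorem for cones, at most $\dim L\le n-2$ terms are needed. Let $J_0$ consist of $j_0$ and, for each remaining $w_i$, one index $j$ with $w_i\in A_j$.

Take $\alpha'$ as in (4). It is strictly feasible, $A(\alpha')\subseteq A$, and $a_k-a\in\operatorname{cone}A(\alpha')$. Moreover,

$$\phi_{A(\alpha')}(a_k-a)\ge\phi_A(a_k-a)\ge\phi_{QA}(Qa_k)=1.$$

Since $a_k-a\to0$, we get $h(A(\alpha'))=\infty$. Thus $\alpha'\in E$. □

For the converse, we construct bodies that project onto a ball and have fibres of prescribed size over part of its boundary. Boundary segments parallel to a given direction are exceptional in the sense of Ewald, Larman and Rogers [15]. Here we create them deliberately.

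Fix $2\le q\le n-1$. Write points of $\mathbb R^{n+1}$ as $z=(v,s,b)\in\mathbb R^q\times\mathbb R^{n-q}\times\mathbb R$, and put

$$\Sigma_q:=\{v\in\mathbb R^q_{++}:\|v\|=1\}.$$

For $0<\delta<1$, let $\mathcal K_\delta$ consist of the sets $Z\in\mathcal K$ with $C^\infty$ boundary such that $Z=-Z$ and $(1-\delta)\mathbb B\subseteq Z\subseteq(1+\delta)\mathbb B$.

**Lemma 2.** *For $k\in\mathbb N=\{1,2,\dots\}$, let $\psi_k(v):=r_k+M_k\|v-v_k\|^2$, where $r_k,M_k>0$ and $v_k\in\Sigma_q$. There are sets $Z^N\in\mathcal K_\delta$, depending continuously on $N\subseteq\mathbb N$ in the product topology, such that*

$$\{\|v\|^2+2\|s\|^2+b^2\le1\}\subseteq Z^N\subseteq\{\|v\|^2+b^2\le1\}\tag{5}$$

*and, for $v\in\Sigma_q$,*

$$(v,s)\in\pi Z^N\iff\|s\|\le\ell_N(v):=\min\Big\{\delta,\inf_{k\in N}\psi_k(v)\Big\}^{1/2}.\tag{6}$$

**Proof.** Let $\theta(t):=te^{-1/t}$ for $t>0$, and $\theta(t):=0$ otherwise. This function is $C^\infty$ and convex, with $0\le\theta'\le1$ and $t-1\le\theta(t)\le[t]_+$. Put

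$$\Theta_k(v,s):=\theta(\|s\|^2-\psi_k(v))+\theta(\|s\|^2-\psi_k(-v)).$$

Then $0\le\Theta_k\le2\|s\|^2$. The Hessian of each summand is a positive semidefinite matrix plus $2\theta'\operatorname{diag}(-M_kI_q,I_{n-q})$. Hence $\Theta_k+2M_k\|v\|^2$ is convex.

Choose $\varepsilon_k>0$ so small that $\sum_k2\varepsilon_k(1+M_k)\le\delta$, and that all derivatives of $\varepsilon_k\Theta_k$ of orders $0,\dots,k$ are bounded by $2^{-k}$ on $k\mathbb B$. Define

$$F_N(z):=\|v\|^2+b^2+\delta\,\theta(\|s\|^2/\delta-1)+\sum_{k\in N}\varepsilon_k\Theta_k(v,s),\qquad Z^N:=\{F_N\le1\}.$$

The function $F_N$ is $C^\infty$, even and convex, and

$$[\|s\|^2-2\delta]_+\le F_N(z)-\|v\|^2-b^2\le(1+\delta)\|s\|^2.$$

This gives (5) and $(1-\delta)\mathbb B\subseteq Z^N\subseteq(1+\delta)\mathbb B$. Since $F_N(0)=0$, convexity shows that $\nabla F_N\ne0$ on $\{F_N=1\}$. Thus $Z^N\in\mathcal K_\delta$.

Let $v\in\Sigma_q$. Then $F_N(v,s,b)\le1$ holds exactly when $b=0$, $\|s\|^2\le\delta$, and $\|s\|^2\le\psi_k(\pm v)$ for all $k\in N$. Since $v^\top v_k>0$, we have $\psi_k(v)\le\psi_k(-v)$. This proves (6).

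If $N$ and $N'$ agree on $\{1,\dots,k\}$ with $k\ge2$, then $|F_N-F_{N'}|\le2^{-k}$ on $2\mathbb B$. By convexity, $Z^N\subseteq(1+2^{-k})Z^{N'}$, and symmetrically. This proves continuity. □

For $2\le q\le\min\{p,n-1\}$ and $\beta\ge2$, we use the nominal data

$$g_j:=0,\qquad(\bar a_j,\bar b_j):=\begin{cases}(-e_j,\beta),&j\le q,\\[2pt] 2\beta\sum_{i\le q}(-e_i,\beta),&j>q.\end{cases}\tag{7}$$

Thus the nominal system is $x_j\ge-\beta$ for $j\le q$, together with $p-q$ redundant inequalities. We write $\hat\alpha:=(\alpha_1,\dots,\alpha_q)$.

**Lemma 3.** *Take the data (7) and $Z_1=\dots=Z_p=Z^N$.*

(i) *$\kappa=1/\sqrt q$ and $\rho=\sqrt{\beta^2+1/q}$.*

(ii) *Let $\alpha\in\mathbb R^p_{++}$ satisfy $\alpha_j<2\beta$ for $j>q$. Then $\alpha\in E$ if and only if $\hat\alpha\in\Sigma_q$ and $\ell_N(\hat\alpha)=0$.*

(iii) *If $q=p$ and $\alpha\in\Sigma_p$, then, with $1/0=\infty$,*

$$\frac{\|\alpha\|_1}{\ell_N(\alpha)}\le\tau(\alpha)\le\frac{\beta+1}{\beta-1}\Big(\frac{\|\alpha\|_1}{\ell_N(\alpha)}+\frac{2\sqrt p}{\min_j\alpha_j}\Big).$$

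**Proof.** Write $x=(y,u)\in\mathbb R^q\times\mathbb R^{n-q}$ and $W:=\pi Z^N$. By (5),

$$\sigma_{Z^N}(y,u,-1)\ge\sqrt{\|y\|^2+1},\qquad\sigma_W(y,u)\ge\|y\|,$$

with equality in both when $u=0$. If $(y,u)\in S_{r\mathbf 1}$, averaging the first $q$ constraints gives

$$r\sqrt{\|y\|^2+1}\le\beta+\mathbf 1^\top y/q.$$

By the Cauchy–Schwarz inequality, $r\le\sqrt{\beta^2+1/q}$. The point $(\mathbf 1/(q\beta),0)$ is feasible at this level. Proposition 1(iii) now gives the value of $\rho$.

Let $\alpha$ be as in (ii). Put $A:=A(\alpha)$, $A_j:=\bar a_j+\alpha_jW$ and $x^*:=(\hat\alpha,0)$. Then

$$\sigma_{A_j}(x^*)=\alpha_j(\|\hat\alpha\|-1)\quad(j\le q),\qquad\sigma_{A_j}(x^*)=\alpha_j\|\hat\alpha\|-2\beta\|\hat\alpha\|_1<0\quad(j>q).\tag{8}$$

If $\|\hat\alpha\|<1$, then (8) gives $0\notin\pi V(\alpha)$. If $\|\hat\alpha\|>1$, then $0\in\operatorname{int}\pi V(\alpha)$. Indeed, otherwise some $(y,u)\ne0$ would satisfy $y_j\ge\alpha_j\sigma_W(y,u)>0$ for all $j\le q$, which forces $\|y\|>\sigma_W(y,u)$. These two cases give $\kappa=1/\sqrt q$. In both of them, $\alpha\notin E$ by Proposition 1(ii).

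It remains to treat $\hat\alpha\in\Sigma_q$. Here $f_\alpha(0)<0$, because $|b|\le1$ on $Z^N$. Put $\ell:=\ell_N(\hat\alpha)$ and $t:=1/\min_{j\le q}\alpha_j$. We claim that

$$\|\hat\alpha\|_1/\ell\le h(A)\le\|\hat\alpha\|_1/\ell+2\sqrt q\,t.\tag{9}$$

For $\lambda\in\mathbb R^q_+$ and $w\in W$, sublinearity gives

$$\phi_A\big((-\lambda,0)+(\lambda^\top\hat\alpha)w\big)=\phi_A\Big(\sum_{j\le q}\lambda_j(-e_j+\alpha_jw)\Big)\le\|\lambda\|_1.\tag{10}$$

For the upper bound in (9), we may assume that $\ell>0$. Let $(v,s)\in\mathbb B\cap\operatorname{cone}A$. By (8), $\hat\alpha^\top v\le0$. Applying (10) with $\lambda=\hat\alpha$ and $w=(\hat\alpha,\ell s)$ gives $\phi_A(0,s)\le\|\hat\alpha\|_1/\ell$.

Next take $\lambda:=t\hat\alpha-v\ge0$. Then $\lambda^\top\hat\alpha\ge t$, so $w:=(t\hat\alpha/(\lambda^\top\hat\alpha),0)$ lies in $W$. Now (10) gives

$$\phi_A(v,0)\le\|\lambda\|_1\le\sqrt q\,(t+1)\le2\sqrt q\,t.$$

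Adding the two estimates proves the upper bound.

For the lower bound, assume that $h(A)<\infty$, and fix a unit vector $s\in\mathbb R^{n-q}$. Taking $\lambda=\hat\alpha$ in (10) shows that $W-x^*\subseteq\operatorname{cone}A$. By (5), $W$ contains $(\sqrt{1-2\varepsilon^2}\,\hat\alpha,\varepsilon s)$ for small $\varepsilon>0$. Subtracting $x^*$, dividing by $\varepsilon$ and letting $\varepsilon\to0$, we get $(0,s)\in\operatorname{cl}\operatorname{cone}A$. Hence, by (1),

$$\frac{(0,s)}{h(A)}=\sum_{j\in J}\lambda_j\big(\bar a_j+\alpha_j(v^j,s^j)\big),\qquad\lambda_j\ge0,\quad\sum_j\lambda_j\le1,\quad(v^j,s^j)\in W.$$

Pair this identity with $x^*$. By (8), $\lambda_j=0$ for $j>q$, and $v^j=\hat\alpha$ whenever $\lambda_j>0$. For the latter indices, (6) gives $\|s^j\|\le\ell$.

Put $\mu:=\sum_{j\le q}\lambda_j\alpha_j$. The first $q$ coordinates of the identity give $\lambda_j=\mu\alpha_j$ for $j\le q$, so $\mu\le1/\|\hat\alpha\|_1$. The remaining coordinates give $1/h(A)\le\mu\ell$. This proves (9).

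Parts (ii) and (iii) now follow from Lemma 1. For (iii), take $x_0=0$, $m=\beta-1$ and $M=\beta+1$. □

We can now prescribe the failure set, and even the size of the error bound constant.

**Theorem 2.** *Let $p\ge2$, $n\ge p+1$ and $0<\delta<1$. Take the data (7) with $q=p$ and $\beta\ge2$. For every lower semicontinuous function $\chi:\Sigma_p\to[\sqrt{p/\delta},+\infty]$, there is $Z\in\mathcal K_\delta$ such that, with $Z_1=\dots=Z_p=Z$,*

$$\chi(\alpha)\le\tau(\alpha)\le\frac{\beta+1}{\beta-1}\Big(\chi(\alpha)+\frac{2\sqrt p}{\min_j\alpha_j}\Big)\quad\text{for all }\alpha\in\Sigma_p,$$

*and $E=\{\alpha\in\Sigma_p:\chi(\alpha)=\infty\}$. In particular, every $G_\delta$ subset of $\Sigma_p$ is the failure set for some $Z\in\mathcal K_\delta$.*

**Proof.** The function $\gamma(v):=\|v\|_1^2/\chi(v)^2$ is upper semicontinuous on $\Sigma_p$, with values in $[0,\delta]$. Let $(\psi_k)$ enumerate the functions $r+M\|\cdot-v'\|^2$ with positive rational $r,M$ and with $v'$ in a fixed countable dense subset of $\Sigma_p$. Put

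$$N:=\{k:\psi_k\ge\gamma\text{ on }\Sigma_p\}.$$

Fix $v\in\Sigma_p$ and a rational $r>\gamma(v)$. Choose $\eta>0$ such that $\gamma<r$ within distance $2\eta$ of $v$, and choose a rational $M\ge\delta/\eta^2$. Whenever $\|v'-v\|<\eta$, the function $r+M\|\cdot-v'\|^2$ majorizes $\gamma$ on $\Sigma_p$. Letting $v'\to v$ gives $\inf_{k\in N}\psi_k(v)\le r$. Thus $\ell_N^2=\gamma$, and Lemma 3 proves the assertions about $\chi$ with $Z=Z^N$.

Finally, let $G=\bigcap_kO_k$, where $O_1\supseteq O_2\supseteq\cdots$ are open in $\Sigma_p$. The function $\chi(v):=\sqrt{p/\delta}+|\{k:v\in O_k\}|$ is lower semicontinuous and is infinite exactly on $G$. □

**Example 1.** Consider the inequalities $x_1\ge-2$ and $x_2\ge-2$ in $\mathbb R^3$. The irrational numbers form a $G_\delta$ set. Theorem 2 therefore provides a smooth symmetric uncertain set $Z\subset\mathbb R^4$, as close to the unit ball as we wish, with the following property. For $0<t<\pi/2$, the robust system at levels $(\cos t,\sin t)$ is strictly feasible, and it has a global error bound if and only if $t$ is rational.

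Since $\Sigma_p$ is homeomorphic to $\mathbb R^{p-1}$, Theorems 1 and 2 give the following classification.

**Corollary 1.** *Let $p\ge2$. If $n\ge p+1$, the failure sets of systems with $p$ constraints in $n$ variables are, up to homeomorphism, exactly the $G_\delta$ subsets of $\mathbb R^{p-1}$. If $n\le p$, a one-point failure set cannot occur.*

We turn to the guaranteed radius, and write $\rho_*(Z)$ for $\rho_*(Z,\dots,Z)$.

**Theorem 3.** *Let $n\ge3$, $p\ge2$ and $0<\delta<1$. Take the data (7) with $q=2$ and $\beta\ge2$. There is a continuous map $T\mapsto Z(T)$ from $\mathrm{Tr}$ into $\mathcal K_\delta$ such that, with $Z_1=\dots=Z_p=Z(T)$,*

$$\kappa=\frac1{\sqrt2},\qquad\rho=\sqrt{\beta^2+\tfrac12},\qquad\rho_*=\begin{cases}\rho,&T\in\mathrm{WF},\\ \kappa,&T\notin\mathrm{WF}.\end{cases}$$

*For every $T$, an error bound holds at all common levels $r\mathbf 1$ with $0<r<\rho$. The set $\{Z\in\mathcal K:\rho_*(Z)\ge1\}$ is complete coanalytic, so $\rho_*$ is not a Borel function.*

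**Proof.** Put $v^*:=(1,1)/\sqrt2$. For each nonempty finite sequence $\nu$ of positive integers, of length $|\nu|$, choose $v_\nu\in\Sigma_2$, $\eta_\nu>0$ and a closed arc

$$D_\nu:=\{v\in\mathbb R^2:\|v\|=1,\ \|v-v_\nu\|\le\eta_\nu\}\subset\Sigma_2\setminus\{v^*\}$$

with the following properties, where juxtaposition denotes concatenation:

- arcs indexed by distinct sequences of equal length are disjoint;
- $D_{(k)}$ lies within distance $1/k$ of $v^*$;
- $D_{\nu k}$ lies within distance $2^{-|\nu|}\eta_\nu$ of $v_\nu$, and hence in $D_\nu$.

This can be done by induction on the length, because every arc contains infinitely many disjoint closed arcs. Apply Lemma 2 to the countable family

$$\psi_\nu(v):=2^{-|\nu|}+\|v-v_\nu\|^2/\eta_\nu^2.$$

For a tree $T$, put $N(T):=\{k\nu:k\in\mathbb N,\ \nu\in T\}$ and $Z(T):=Z^{N(T)}$. This map is continuous, and Lemma 3(i) gives the values of $\kappa$ and $\rho$. Write $\ell:=\ell_{N(T)}$.

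Suppose that $\ell(v)=0$. Then $\psi_\nu(v)$ is arbitrarily small for suitable $\nu\in N(T)$. Thus $v\in D_\nu$ for sequences $\nu\in N(T)$ of unbounded length, and in particular $v\ne v^*$. By nesting and disjointness, of any two such sequences one extends the other. Deleting their common first entry produces an infinite branch of $T$.

If $T\in\mathrm{WF}$, it follows that $\ell$ has no zero. Lemma 3(ii) gives $E\cap(0,2\beta)^p=\emptyset$. Since $\rho<2\beta$, (3) yields $\rho_*=\rho$. For arbitrary $T$, the inequality $\ell(v^*)>0$ and Lemma 3(ii) prove the assertion about common levels.

If $T\notin\mathrm{WF}$, let $\xi_m$ be the initial segment of length $m$ of a fixed infinite branch. For each $k$, the nested compact arcs $D_{k\xi_m}$, $m\ge0$, have a common point $v^{(k)}$. Since $v^{(k)}\in D_{k\xi_{m+1}}$,

$$\psi_{k\xi_m}(v^{(k)})\le2^{-m-1}+4^{-m-1}\quad\text{for all }m.$$

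Hence $\ell(v^{(k)})=0$. By Lemma 3(ii), the vector obtained from $v^{(k)}$ by appending $p-2$ coordinates equal to $1/2$ lies in $E$. As $v^{(k)}\to v^*$, we get $\rho_*\le1/\sqrt2$. By (3), $\rho_*=\kappa$.

Thus $\mathrm{WF}$ is the preimage of $\{\rho_*\ge1\}$ under a continuous map. By (3) and Proposition 1(i), the set $\{\rho_*<1\}$ is the union of the Borel set $\{\rho<1\}$ and the projection of a $G_\delta$ set. It is therefore analytic, which completes the proof. □

The next corollary shows that, in the worst case, no Borel bound improves either side of (3).

**Corollary 2.** *In the setting of Theorem 3, let $R$ be a real-valued Borel function on the compact family $\mathcal C:=\{Z(T):T\in\mathrm{Tr}\}$.*

(i) *If $R\le\rho_*$ on $\mathcal C$, then some $Z\in\mathcal C$ has $R(Z)\le\kappa$ and $\rho_*(Z)=\rho$.*

(ii) *If $R\ge\rho_*$ on $\mathcal C$, then some $Z\in\mathcal C$ has $R(Z)\ge\rho$ and $\rho_*(Z)=\kappa$.*

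(iii) *If $R\le\rho_*\le cR$ on $\mathcal C$ with $c\ge1$, then $c\ge\rho/\kappa=\sqrt{2\beta^2+1}$.*

**Proof.** In case (i), $\{T:R(Z(T))>\kappa\}$ is a Borel subset of $\mathrm{WF}$, so it is a proper subset. In case (ii), $\{T:R(Z(T))<\rho\}$ is a Borel subset of $\mathrm{Tr}\setminus\mathrm{WF}$, so it too is proper. Part (iii) follows from (i). □

**Remark 2.** With zero offsets, the two estimates in [9, Theorem 1] are

$$\inf_{w\in H}\min_j\phi_{Z_j}(w)\quad\text{and}\quad\inf_{w\in H}\max_j\phi_{Z_j}(w),\qquad H:=-\operatorname{conv}\bigcup_jP_j+\mathbb R_+(0,-1).$$

For a common uncertain set, both reduce to the formula of [8]. They are infima of continuous functions of $\mathbf Z$, and hence Borel. Corollary 2 applies to them, to every other infimum or supremum of continuous functions, and to everything obtained from these by countable suprema, infima and limits.

We do not use the estimates of [9], and the lower one can fail when the polytopes differ. Take $n=1$ and two copies of $x\le1$, with $Z_1=[-1,1]\times[-\varepsilon,\varepsilon]$ and $Z_2=[-\varepsilon,\varepsilon]\times[-1,1]$. Both Minkowski functions are at least $1/\varepsilon$ on $H$. At levels $(2,2)$, however, the first constraint forces $|x|<1$ and the second forces $x\le-1$. Thus $\rho\le2$.

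Finally, the restrictions on $n$ and $p$ in Theorem 3 cannot be relaxed.

**Theorem 4.** *The function $\rho_*$ is Borel on $\mathcal K^p$ for all nominal data if and only if $p=1$ or $n\le2$.*

**Proof.** Necessity follows from Theorem 3. Suppose that $p=1$ or $n\le2$, and consider the countable set

$$\Gamma:=\{e_j+k^{-1}(\mathbf 1-e_j):j\in J,\ k\in\mathbb N\}\subset\mathbb R^p_{++}.$$

For $\omega\in\Gamma$, put $\kappa_\omega:=\sup\{r>0:0\notin\pi V(r\omega)\}$. This is lower semicontinuous in $\mathbf Z$, because $0\notin\pi V(r\omega)$ is an open condition. By Proposition 1(ii) and the strict inclusion in its proof, $r\omega\in E$ implies $r=\kappa_\omega$.

Let $\alpha\in E$. The set $J_0$ in Theorem 1(ii) is a singleton $\{j\}$. Hence $\alpha_j\omega\in E$ for some $\omega\in\Gamma$, and $\|\alpha_j\omega\|_\infty=\alpha_j\le\|\alpha\|_\infty$. By (3),

$$\rho_*=\min\big\{\rho,\ \inf\{\kappa_\omega:\omega\in\Gamma,\ \kappa_\omega\omega\in E\}\big\}.$$

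By Proposition 1(i) and (iii), this is a countable infimum of Borel functions. □

## 4. Conclusions

When polytopes are replaced by compact convex sets with the origin in their interior, the radius $\rho$ remains equal to the radius of robust feasibility. An error bound also holds at almost every strictly feasible level vector. With independent levels, however, the exceptional set can be topologically any $G_\delta$ subset of $\mathbb R^{p-1}$ once $p\ge2$ and $n\ge p+1$. Already for two linear inequalities in three variables, the radius that guarantees an error bound has no Borel formula. For this radius, the extension asked about in [9] is therefore impossible in full generality.

Our examples are $C^\infty$. For semialgebraic uncertain sets, such as ellipsoids and spectrahedra, the failure set is semialgebraic by the Tarski–Seidenberg theorem, so the behaviour in Example 1 cannot occur. It would be interesting to determine which semialgebraic failure sets these classes produce.
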